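# Robustness of Regional Matching without Shifting: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regional matching divides an image into regions of unit area and lets the regions vote. In the analysis of Chen and Tokuda, a square noise block of side $t$ contaminates up to $(\lceil t\rceil+1)^2$ regions of a fixed grid, but at most $(t+1)^2$ regions per block if the grid may be shifted to suit the noise. We determine how much of this gap can be closed by a partition fixed in advance. We work in the continuous plane, with axis-parallel blocks whose side is only known to lie in $[T-W,T]$. Up to an additive constant, the least possible worst-case excess over $(t+1)^2$ has order $\min(W,T^{1/3})$.

The lower bound allows arbitrary measurable regions of area at most one. On a large torus it persists for enough disjoint blocks to contaminate half of the unit-area regions. The upper bound is attained by translates of a square with one corner removed.

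## 1. Introduction

Consider a recognition procedure that cuts an image, or "nation", into regions of equal area, takes a decision in each region, and returns the majority decision. Concentrated noise, such as an occlusion, can affect only the regions that it touches. These are called contaminated. If all clean regions decide correctly, the outcome is safe as long as fewer than half of the regions are contaminated.

Chen and Tokuda [2000] give two bounds for square regions and square noise blocks. Take the side of a region as the unit of length, let $t$ be the side of a block, and ignore one-pixel corrections. Their first bound says that a block contaminates at most $(\lceil t\rceil+1)^2$ regions. Their second uses the shifting strategy of Hochbaum and Maass [1985]: for any given noise, some translate of the grid has at most $(t+1)^2$ contaminated regions per block. The bounds differ by as much as about $2t$, but the better one lets the partition depend on the noise. The same count appears in the patch certificates of Levine and Feizi [2020], who evaluate every shifted window.

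The purpose of this paper is to find out whether one fixed partition, with well chosen shapes, can replace shifting. The best earlier lower bound that we know is the volume bound of Vander Woude et al. [2023] for secluded partitions. In the plane it equals $(t+1)^2$, so apart from rounding it does not separate fixed partitions from shifted ones.

Let $k_P(t)$ be the largest number of regions of a partition $P$ that one block of side $t$ can meet. For $T\ge1$ and $0\le W<T$, put
$$E(T,W)=\inf_P\ \sup_{T-W\le t\le T}\bigl(k_P(t)-(t+1)^2\bigr),$$
where $P$ ranges over partitions of the plane into measurable regions of area at most one. We prove that
$$1+E(T,W)=\Theta\bigl(1+\min(W,T^{1/3})\bigr). \tag{1}$$
Thus the cost of giving up shifting grows linearly with the uncertainty about the block size, and then saturates at the cube root of that size.

The exponent comes from a conflict between two requirements. A low average count requires the regions to be nearly unit squares. But nearly unit squares must line up in long rows or columns, and a block can gain a whole row by moving half a step.

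For exact unit squares, the rows-or-columns alternative is the planar case of a theorem of Keller [1930]. Kolountzakis and Łaba [2004] study tilings by translates of one near-square, and Frijio [2026] studies the stability of lattice cube tilings. We need a quantitative statement for regions that may all be different and are nearly square only on average. We obtain it from the exponential integral that goes back to de Bruijn [1969]; see also Wagon [1987]. Our passage from squares to thin rectangles is in the spirit of Ruzsa [1993]. For the upper bound, lattice tilings by notched squares are known [Stein 1990; Kolountzakis 1998], as is the use of lattices to obtain low discrepancy [Niederreiter 1992]. Our contribution there is the choice of notch and the contamination estimate.

Section 2 proves the lower bound, the matching construction and their corollaries. It also treats blocks of known size. Section 3 discusses the results and their limits, and Section 4 gives a small example in pixels.

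## 2. Theorems

### 2.1 Notations

The nation is either the plane or a rectangle of area $N$ whose opposite edges are glued to form a torus. Distances are measured in the maximum norm. We write $z=(x,y)$, $e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\Delta_hF(z)=F(z+h)-F(z)$. All constants implied by $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

**Definition 2.1 (Partition).** A *partition* divides the nation into nonempty measurable sets of area at most one, called *regions*. On a torus there are finitely many regions. A partition is *equal-sized* if every region has area one.

**Definition 2.2 (Noise).**

- A *block* of side $t$ is an open square $Q_t(z)=z+(0,t)^2$.
- A family of blocks *contaminates* every region that meets one of its members.
- $k_P(t)$ is the supremum over $z$ of the number of regions that meet $Q_t(z)$.

We use the following known result, which is the case $d=2$ of Theorem 1.4 of Vander Woude et al. [2023].

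**Observation 2.1.** *Every partition $P$ of the plane satisfies $k_P(t)\ge(t+1)^2$ for all $t>0$.*

### 2.2 Main Theorem

In Lemmas 2.1–2.4, $P$ is a partition of a torus with both sides at least $100$. Its regions are $R_i$, with areas $v_i$.

**Definition 2.3 (Defect).**

- A region is *wide* if it contains two points at distance more than $12$. Its *defect* is $\eta_i=1$.
- Any other region is *narrow*. Its smallest enclosing closed axis-parallel rectangle is $B_i=I_i\times J_i$, where $I_i=[p_i,p_i+a_i]$, $J_i=[q_i,q_i+b_i]$ and $a_i,b_i\le12$. Its defect is
$$\eta_i=(1-v_i)+(a_i+b_i-2v_i).$$
- A region is *regular* if $\eta_i\le1/100$, and *irregular* otherwise.
- The defect of the partition is $\delta=N^{-1}\sum_i\eta_i$.

Both brackets are nonnegative, because $a_i+b_i\ge2\sqrt{v_i}\ge2v_i$. Hence $1-v_i\le\eta_i$ for every region. It follows that there are at most $(1+\delta)N$ regions, at most $2N$ regular regions, and at most $100\delta N$ irregular ones.

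We call the rectangles $B_i$ of the regular regions *boxes*, and lift them periodically to the plane. Let $\omega(z)$ be the number of boxes containing $z$, and let $\nu_t(z)$ be the number of boxes meeting $Q_t(z)$. The symbol $\mathbb E$ denotes the mean of a periodic function of $z$. A sum $\sum^*$ counts each regular region once.

**Lemma 2.1.** *All boxes have sides in $[3/4,5/4]$. Moreover,*
$$\mathbb E|\omega-1|\le100\delta,\qquad \frac1N{\sum}^*|a_i-1||b_i-1|=O(\delta),\qquad \frac1N{\sum}^*\bigl(|a_i-1|+|b_i-1|\bigr)=O(\sqrt\delta).$$

*Proof.* Drop the index. A regular region has $a+b\le2+\eta$ and $ab\ge v\ge1-\eta$. Therefore
$$(a-1)^2+(b-1)^2=(a+b)(a+b-2)+2(1-ab)\le5\eta .$$
This gives the bounds on the sides and, by Cauchy–Schwarz, the last two estimates. Also $ab-v\le(1+\eta/2)^2-v\le3\eta$. Finally,
$$\omega-1={\sum}^*\mathbf 1_{B_i\setminus R_i}-\sum_{\text{irregular}}\mathbf 1_{R_i}$$
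on the torus, and an irregular region has $v\le100\eta$. ∎

We next record the positions of the boxes modulo one. If $z$ lies in exactly one lifted box $B_i$, put $f(z)=e(p_i)$ and $g(z)=e(q_i)$. Otherwise put $f(z)=e(x)$ and $g(z)=e(y)$. In an exact tiling by rows of unit squares, $g$ is constant almost everywhere. In a tiling by columns, $f$ is. The next lemma gives an approximate form of this alternative at distances up to a small multiple of $\delta^{-1/2}$.

**Lemma 2.2.** *Let $L\ge1$ and suppose that $\varepsilon=L\sqrt\delta+1/L$ is at most $1$. For all $s,r\in[0,L]$:*

1. $\mathbb E|f(x+s,y)-f(z)|=O(\varepsilon)$ *and* $\mathbb E|g(x,y+r)-g(z)|=O(\varepsilon)$.
2. $\mathbb E\bigl(|f(x,y+r)-f(z)|\cdot|g(x+s,y)-g(z)|\bigr)=O(\varepsilon)$.

*Proof.* Write $X\approx Y$ when $\mathbb E|X-Y|=O(\varepsilon)$. In each use below, translation by a period multiplies $X-Y$ by a constant of modulus one, so the mean is defined. Note that $\delta\le L^2\delta\le\varepsilon$.

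Put $x_0=x$, $x_1=x+s$, $y_0=y$, $y_1=y+r$, $I=[x_0,x_1]$ and $J=[y_0,y_1]$. For each lifted box define
$$\lambda_i(\xi)=\mathbf 1[\xi\in I_i]\bigl(e(p_i)-e(\xi)\bigr),\qquad \rho_i=\mathbf 1[p_i+a_i\in I]\bigl(e(p_i+a_i)-e(p_i)\bigr).$$
Define $\mu_i$ and $\tau_i$ in the same way from $J_i,q_i,b_i,J$. The function $-\lambda_i$ is a primitive of $\mathbf 1_{I_i}e'$, apart from a jump at the right end of $I_i$. So for almost every $z$,
$$\int_{I\cap I_i}e'=\lambda_i(x_0)-\lambda_i(x_1)+\rho_i,\qquad \int_{J\cap J_i}e'=\mu_i(y_0)-\mu_i(y_1)+\tau_i. \tag{2}$$
We have $|\rho_i|\le2\pi|a_i-1|$ and $|\tau_i|\le2\pi|b_i-1|$. Summing over the lifted boxes and using Lemma 2.1 gives, for $j,k\in\{0,1\}$,
$$\mathbb E\sum_i|\rho_i|\mathbf 1[y_k\in J_i]=O(L\sqrt\delta),\quad \mathbb E\sum_i|\tau_i|\mathbf 1[x_j\in I_i]=O(L\sqrt\delta),\quad \mathbb E\sum_i|\rho_i\tau_i|=O(L^2\delta). \tag{3}$$
Furthermore,
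$$\sum_i\lambda_i(x)\mathbf 1[y\in J_i]\approx f(z)-e(x),\qquad \sum_i\lambda_i(x)\mu_i(y)\approx\bigl(f(z)-e(x)\bigr)\bigl(g(z)-e(y)\bigr). \tag{4}$$
Indeed, these are equalities where $\omega\le1$, and elsewhere the errors are $O(|\omega-1|)$.

Write $f_{jk}=f(x_j,y_k)$ and $g_{jk}=g(x_j,y_k)$. Multiply the first identity in (2) by $\mathbf 1[y\in J_i]$ and sum over $i$. The left side becomes
$$\int_I\omega(\xi,y)e'(\xi)\,d\xi\approx e(x_1)-e(x_0).$$
By (3) and (4), the right side is $\approx f_{00}-e(x_0)-f_{10}+e(x_1)$. Thus $f_{00}\approx f_{10}$. Exchanging the coordinates completes item 1.

Now multiply the two identities in (2) and sum over $i$. The left side becomes $\iint_{I\times J}\omega(\xi,\zeta)e'(\xi)e'(\zeta)\,d\xi\,d\zeta$. Replacing $\omega$ by $1$ costs $O(L^2\delta)$ in the mean. By (3) and (4),
$$\bigl(e(x_0)-e(x_1)\bigr)\bigl(e(y_0)-e(y_1)\bigr)\approx\sum_{j,k}(-1)^{j+k}\bigl(f_{jk}-e(x_j)\bigr)\bigl(g_{jk}-e(y_k)\bigr).$$
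By item 1 we may replace $f_{jk}$ by $f_{0k}$ and $g_{jk}$ by $g_{j0}$. Expand the products. The terms $f_{0k}e(y_k)$ and $e(x_j)g_{j0}$ depend on one index only, so their alternating sums vanish. The terms $e(x_j)e(y_k)$ sum to the left side. What remains is $(f_{00}-f_{01})(g_{00}-g_{10})\approx0$, which is item 2. ∎

Long rows make the count sensitive to a half-step of the block. For one block size, the gains and losses along the boundary may cancel. We show that they cannot cancel for six suitable sizes at once.

**Lemma 2.3.** *There is an absolute constant $\varepsilon_0\in(0,1)$ with the following property. Suppose that $t_0>0$, $L\ge1$ and $L\sqrt\delta+1/L\le\varepsilon_0$. Then there are*
$$t\in t_0+\{0,\tfrac12,1\}+\{0,L\}\qquad\text{and}\qquad h\in\{(\tfrac12,0),(0,\tfrac12)\}$$
*such that $\mathbb E|\Delta_h\nu_t|\ge L/10$.*

*Proof.* Put $\varepsilon=L\sqrt\delta+1/L$ and $u=\varepsilon^{1/3}$.

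*Step 1: choosing rows or columns.* Let $\theta(z)=e(y)\overline{g(z)}$ and $\theta'(z)=e(x)\overline{f(z)}$. Both functions are periodic. Let $\sigma=1$ where $\operatorname{Im}\theta>0$ and $\sigma=-1$ elsewhere, and define $\sigma'$ from $\theta'$ likewise.

Call $z$ *good* if $|\operatorname{Im}\theta(z)|>u$ and $|\operatorname{Im}\theta'(z)|>u$. At a point that lies only in $B_i$ we have $\theta=e(y-q_i)$ and $\theta'=e(x-p_i)$. So the points that are not good have density $O(u+\delta)=O(u)$.

At a good point, changing the sign of $\operatorname{Im}\theta$ or of $\operatorname{Im}\theta'$ requires a change of at least $u$. Since $e(y+\frac12)=-e(y)$, every good point satisfies
$$\begin{aligned}
|\sigma(x+s,y)-\sigma(z)|&\le(2/u)\,|g(x+s,y)-g(z)|,\\
|\sigma'(x,y+r)-\sigma'(z)|&\le(2/u)\,|f(x,y+r)-f(z)|,\\
|\sigma(x,y+\tfrac12)+\sigma(z)|&\le(2/u)\,|g(x,y+\tfrac12)-g(z)|.
\end{aligned}\tag{5}$$
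Define
$$S(z)=\frac1L\int_0^L\sigma(x+s,y)\,ds,\qquad S'(z)=\frac1L\int_0^L\sigma'(x,y+r)\,dr .$$
We have $0\le1-|S|\le|S-\sigma|$, and likewise for $S'$. The first two lines of (5) and item 2 of Lemma 2.2 give
$$1-\mathbb E|S|-\mathbb E|S'|\le\mathbb E\bigl[(1-|S|)(1-|S'|)\bigr]=O(u+\varepsilon/u^2)=O(u).$$
After exchanging the coordinates if necessary, we may assume that $\mathbb E|S|\ge\frac12-O(u)$.

Put $h=(0,\frac12)$ and $d=(\frac12,\frac12)$. The last line of (5) and item 1 of Lemma 2.2 give $\mathbb E|S(z+h)+S(z)|=O(u)$. A horizontal half-step changes $S$ by at most $1/L\le u$. Hence
$$\mathbb E|\Delta_d\Delta_hS-4S|=O(u). \tag{6}$$

*Step 2: counting corners in a thin rectangle.* Let $\Gamma(z)$ be the number of lower left corners $(p_i,q_i)$ of boxes in $[x,x+L)\times[y-\frac12,y)$. Let
$$\chi(z)=\sum_i\mathbf 1[x\in I_i]\,\mathbf 1[0<y-q_i\le\tfrac12].$$
Then $\chi\le\omega$. Also $\chi=(1+\sigma)/2$ at almost every point that lies in a single box $B_i$ and has $y-q_i<1$. So Lemma 2.1 gives $\mathbb E|\chi-(1+\sigma)/2|=O(\varepsilon)$.

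Compare $\Gamma(z)$ with $\int_0^L\chi(x+s,y)\,ds$. Only boxes with $0<y-q_i\le\frac12$ contribute. The two contributions of such a box differ by $|a_i-1|$ if $I_i\subset(x,x+L)$, by $O(1)$ if $I_i$ contains $x$ or $x+L$, and by zero otherwise. The mean absolute difference is therefore $O(L\sqrt\delta+1)=O(L\varepsilon)$. Consequently
$$\mathbb E\bigl|\Gamma-\tfrac L2(1+S)\bigr|=O(L\varepsilon).$$
Together with (6), this yields
$$\mathbb E|\Delta_d\Delta_h\Gamma|\ge2L\,\mathbb E|S|-O(Lu)\ge L\bigl(1-O(u)\bigr). \tag{7}$$

*Step 3: isolating one corner of the block.* The contribution of $B_i$ to $\nu_t(x,y)$ is
$$\bigl(\mathbf 1[p_i<x+t]-\mathbf 1[p_i+a_i\le x]\bigr)\bigl(\mathbf 1[q_i<y+t]-\mathbf 1[q_i+b_i\le y]\bigr).$$
It expands into four terms, each depending on one corner of the block. Regard it as a function of $(x,y,t)$, and take successive differences with the four steps
$$(0,0,\tfrac12),\qquad(0,-L,L),\qquad(-\tfrac12,0,\tfrac12),\qquad(0,\tfrac12,0).$$
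The first three steps fix the lower left, upper left and lower right corner, respectively. They therefore annihilate the corresponding three terms.

The remaining term is $\mathbf 1[p_i<X]\mathbf 1[q_i<Y]$, where $(X,Y)=(x+t,y+t)$. The four steps move $(X,Y)$ by $d$, $(L,0)$, $h$ and $h$. Applying $\Delta_{(L,0)}\Delta_h$ to this term gives
$$\mathbf 1[X\le p_i<X+L]\,\mathbf 1[Y\le q_i<Y+\tfrac12].$$
Summing over $i$, we find that the fourth difference of $\nu$ at $(x,y,t_0)$ equals
$$\Delta_d\Delta_h\Gamma(x+t_0,\;y+t_0+\tfrac12).$$
The same fourth difference is a signed sum of eight translates of functions $\Delta_h\nu_t$, with $t$ in the stated set. By (7), one of them has mean absolute value at least $L(1-O(u))/8$. This is at least $L/10$ if $\varepsilon_0$ is small enough. ∎

We now place the noise. The first placement below exploits a large defect, and the second exploits the half-step.

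**Lemma 2.4.** *Let $T\ge1000$, let both sides of the torus be at least $25T$, and let $1\le n\le0.6N/T^2$ be an integer.*

1. *There is a random family of $n$ disjoint blocks of side $T$ whose expected number of contaminated regions is at least*
$$n\bigl((T+1)^2+(T-433)\delta-433\bigr).$$
2. *For $12<t\le T$ and $h\in\{(\frac12,0),(0,\frac12)\}$, there is a random family of $n$ disjoint blocks of side $t$ for which this expectation is at least*
$$n\bigl((t+1)^2+\tfrac12\mathbb E|\Delta_h\nu_t|-400\delta t-8\bigr).$$

*In both cases, when $n=1$, the position of the block is within $\frac12$ of a uniformly distributed point.*

*Proof.* Choose a rectangular grid of $G$ sites on the torus with both spacings in $[1.05T,1.1T]$. This is possible because $25/1.05-25/1.1>1$. Then $G\ge N/(1.21T^2)$, so $n/G<3/4$. Translate the grid uniformly at random, and independently select $n$ of its sites uniformly at random. A set of area $\alpha$ contains $n\alpha/N$ selected sites on average.

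At each selected site $z$ we shall place a block at $z$ or at $z+h$. Blocks at different sites are more than $12$ apart. So they are disjoint, and a narrow region meets at most one of them.

We need one geometric fact. *If a block of side $t>12$ meets $B_i$ but misses the narrow region $R_i$, then a corner of the block lies in $B_i$.* To see this, suppose that the block meets $B_i$ and has no corner in it. By symmetry we may assume that neither $x$ nor $x+t$ lies in $I_i$, so that $I_i\subset(x,x+t)$. The interval $(y,y+t)$ meets $J_i$ and is longer, so it contains an endpoint of $J_i$. The open block thus contains a whole side of $B_i$. That side contains a point of the closure of $R_i$, so the block meets $R_i$.

In particular, the positions at which a block meets $B_i$ but misses $R_i$ have area at most $4a_ib_i$.

*Item 1.* Place $Q_T(z)$ at each selected site. A narrow region is contaminated with probability at least
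$$\frac nN\bigl((T+a_i)(T+b_i)-4a_ib_i\bigr)\ge\frac nN\bigl(T^2+T(a_i+b_i)-432\bigr).$$

In a wide region, fix points $w_1,w_2$ at distance more than $12$. The point $w_1$ is covered with probability $nT^2/N$. With probability at least $12Tn/N$, some selected block contains $w_2$ and does not contain $w_1$. Condition on the translation and on the selection of that site. At most one other site has a block containing $w_1$, and it is selected with probability $(n-1)/(G-1)\le3/4$. So $w_2$ is covered and $w_1$ uncovered with probability at least $3Tn/N$. The region is therefore contaminated with probability at least $(n/N)(T^2+3T)$.

For both kinds of region, the probability is at least
$$\frac nN\bigl(v_i(T+1)^2+T\eta_i-433\bigr).$$
Summing over the at most $(1+\delta)N$ regions proves item 1.

*Item 2.* At each selected site use whichever of $Q_t(z)$ and $Q_t(z+h)$ meets more boxes, taking the first in a tie. The mean number of boxes met per block is
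$$\mathbb E\nu_t+\tfrac12\mathbb E|\Delta_h\nu_t|,\qquad\text{where}\qquad \mathbb E\nu_t=\frac1N{\sum}^*(t+a_i)(t+b_i)\ge\frac1N{\sum}^*v_i(t+1)^2 .$$
Apply the geometric fact to both candidate blocks. Passing from boxes to their regions then loses on average at most $8\,\mathbb E\omega\le8+800\delta$ per block.

An irregular region is contaminated whenever a fixed point of it lies in both candidate blocks of a selected site. This has probability
$$\frac nN\,t(t-\tfrac12)\ge\frac nN\bigl(v_i(t+1)^2-3t\bigr).$$
There are at most $100\delta N$ irregular regions. Adding the two contributions and using $800\delta+300\delta t\le400\delta t$ proves item 2. ∎

To pass to the plane, let $P$ be a partition of the plane with $k_P(t)<\infty$. Intersect its regions with $[0,l)^2$ and glue opposite edges. This gives a finite partition $P_l$ of a torus.

**Observation 2.2.** *If the position of a block of side $t$ is within $\frac12$ of a uniformly distributed point, then the block meets on average at most $\bigl(1+O((t+1)/l)\bigr)k_P(t)$ regions of $P_l$.*

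Indeed, the block crosses a glued edge with probability $O((t+1)/l)$. In that event it meets at most $4k_P(t)$ regions, and otherwise at most $k_P(t)$.

**Theorem 2.1.** *There are absolute constants $c>0$ and $M_0$ such that the following hold whenever $0\le W<T$ and $M=\min(W,T^{1/3})\ge M_0$.*

1. *For every partition of a torus with both sides at least $25T$, there is $t\in[T-M,T]$ with this property: for every integer $1\le n\le0.6N/T^2$, some $n$ disjoint blocks of side $t$ contaminate at least $n\bigl((t+1)^2+cM\bigr)$ regions.*
2. *For every partition $P$ of the plane, there is $t\in[T-M,T]$ with $k_P(t)\ge(t+1)^2+cM$.*

*Proof.* Put $\kappa=\min(\varepsilon_0^2/4,\,1/16000)$, $L=\lfloor M\rfloor-1$ and $t_0=T-L-1$. Take $M_0$ large enough that $T\ge1000$ and $1/L\le\varepsilon_0/2$. The six sizes in Lemma 2.3 lie in $[T-M,T]$, and the largest is $T$.

Suppose first that $\delta\ge\kappa L/T$. With $t=T$, item 1 of Lemma 2.4 gives an expectation of at least
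$$n\bigl((t+1)^2+\kappa L/2-433\bigr).$$

Suppose next that $\delta<\kappa L/T$. Since $L^3\le T$, we have $L\sqrt\delta\le\sqrt\kappa\le\varepsilon_0/2$. Take $t$ and $h$ from Lemma 2.3. As $400\delta t\le L/40$, item 2 of Lemma 2.4 gives an expectation of at least
$$n\bigl((t+1)^2+L/40-8\bigr).$$

With $c=\kappa/4$ and $M_0$ large, both expectations are at least $n((t+1)^2+cM)$. This proves item 1.

For item 2 we may assume that $k_P(T)<\infty$. Apply the expectation bound to $P_l$ with $n=1$. Let $l\to\infty$ along a sequence on which the same one of the six sizes is chosen, and use Observation 2.2. ∎

### 2.3 Attaining the Bound by Notched Squares

Let $U$ and $V$ be coprime positive integers with $U\ge2V$. Put
$$s=\sqrt{U^2-V^2},\qquad a=U/s,\qquad b=V/s,$$
so that $a^2-b^2=1$ and $a^2\le4/3$. Let $\Lambda_{U,V}$ be the lattice generated by $(a,b)$ and $(b,a)$. The *notched square* is
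$$R=[0,a)^2\setminus\bigl([a-b,a)\times[0,b)\bigr).$$
For $w\ge0$, let $w^2+D_{U,V}(w)$ be the largest number of lattice points in a translate of $[0,w)^2$.

**Lemma 2.5.** *The translates of $R$ by $\Lambda_{U,V}$ form an equal-sized partition $P_{U,V}$ of the plane, with periods $(s,0)$ and $(0,s)$. Writing $D=D_{U,V}$, we have:*

1. $k_{P_{U,V}}(t)\le(t+1)^2+2tV^2/U^2+1+D(t+a)$.
2. $D(w)\le3w+2$.
3. $D(js\pm w)\le D(w)+2j$ *for all integers $j\ge0$ and reals $w\ge0$ with $js\pm w\ge0$.*

*Proof.* Two translates of $[0,a)^2$ that differ by $j(a,b)+k(b,a)$ overlap exactly when
$$|j+k|(a+b)+|j-k|(a-b)<2a .$$
Since $j+k$ and $j-k$ have the same parity and $a\ge2b$, the only nonzero solutions are $(j,k)=\pm(1,-1)$. The overlap of $[0,a)^2$ with its translate by $(a-b,b-a)$ is exactly the notch. So the translates of $R$ are disjoint. Their area is one, which is the determinant of the lattice, and they are unions of half-open grid cells of side $1/s$. Hence they cover the plane. The vector $U(a,b)-V(b,a)=(s,0)$ is a period, and by symmetry so is $(0,s)$.

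If $\lambda+R$ meets $Q_t(z)$, then $\lambda\in z+(-a,t)^2$. Since $a-1\le b^2/2\le V^2/U^2$, item 1 follows.

The tiles attached to the lattice points in a square of side $w$ lie in a square of side $w+a$. There are thus at most $(w+a)^2$ of them, which gives item 2.

For item 3, note that all lattice coordinates are multiples of $1/s$. By coprimality, every line $x=m/s$ or $y=m/s$ with $m\in\mathbb Z$ contains a lattice point. A half-open $s\times s$ square contains $s^2$ lattice points and meets $s^2$ such lines in each direction. By periodicity it contains at least one point on each of these lines, hence exactly one. Therefore the number of lattice points in a half-open $s\times w$ or $w\times s$ rectangle differs from $sw$ by at most one.

Write the indicator of an interval of length $js\pm w$ as that of an interval of length $js$, plus or minus that of an interval of length $w$. Do this in both coordinates and expand. The number of lattice points in a square of side $js\pm w$ is then at most
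$$j^2s^2\pm2jsw+2j+w^2+D(w).\qquad∎$$

**Theorem 2.2.** *Let $T\ge1$, $0\le W<T$ and $M=\min(W,T^{1/3})$.*

1. *For $P=P_{\lceil T\rceil+1,\,1}$ and all $t\in[T-W,T]$,*
$$k_P(t)\le(t+1)^2+3W+12 .$$
2. *For every integer $q\ge2$, for $P=P_{q^2+1,\,q}$ and all $t>0$,*
$$k_P(t)\le(t+1)^2+4t/q^2+O(q).$$

*Consequently, some equal-sized partition of the plane satisfies $k_P(t)\le(t+1)^2+C(1+M)$ throughout $[T-W,T]$, where $C$ is absolute. The same bound is attained on some arbitrarily large square tori.*

*Proof.* In item 1 we have $T<s<T+2$, so $|t+a-s|\le W+2$. Items 2 and 3 of Lemma 2.5, with $j=1$, give $D(t+a)\le3W+10$. Also $2t/U^2\le1$. Item 1 of the lemma now gives the claim.

For item 2, first consider $\Lambda_{q,1}$, whose period lies in $[q/2,q]$. Reducing $w$ modulo this period and using Lemma 2.5 gives
$$D_{q,1}(w)\le3q+2+4w/q\qquad(w\ge0). \tag{8}$$
Next put
$$H_\psi=\begin{pmatrix}\cosh\psi&\sinh\psi\\ \sinh\psi&\cosh\psi\end{pmatrix}.$$
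Then $H_\psi H_{\psi'}=H_{\psi+\psi'}$, and $\Lambda_{U,V}=H_\psi\mathbb Z^2$ when $\tanh\psi=V/U$. By the subtraction formula for $\tanh$, the matrix $H_\tau$ with $\tanh\tau=q^{-3}$ maps $\Lambda_{q^2+1,q}$ onto $\Lambda_{q,1}$. It maps a half-open square of side $w$ into one of side $w\exp\tau$. So for $w\le2q^2$, (8) gives
$$D_{q^2+1,q}(w)\le\bigl(\exp(2\tau)-1\bigr)w^2+D_{q,1}(w\exp\tau)=O(q).$$
The period of $\Lambda_{q^2+1,q}$ lies in $[q^2,2q^2]$. Item 3 of Lemma 2.5 therefore yields $D_{q^2+1,q}(w)\le2w/q^2+O(q)$ for all $w\ge0$. Since $V/U\le1/q$, item 1 of the lemma finishes the proof of item 2.

For the final assertion, use item 1 when $W\le T^{1/3}$. Otherwise use item 2 with $q=\lceil T^{1/3}\rceil+1$. Both partitions descend to every square torus whose side is a multiple of $s$, and a block there meets no more regions than its lift. ∎

Theorems 2.1 and 2.2, together with Observation 2.1 for $M<M_0$, prove (1).

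For an equal-sized partition of a torus, let $\beta_P(t)$ be the infimum of the fraction of the nation covered by disjoint blocks of side $t$ that contaminate at least half of the regions. This is the breakdown point when contaminated regions are counted as lost. The corresponding guarantee of the shifting strategy is $t^2/\bigl(2(t+1)^2\bigr)$.

**Corollary 2.1.** *Let $0\le W<T$ and $M=\min(W,T^{1/3})\ge M_0$. For every equal-sized partition of a torus with both sides at least $25T$, some $t\in[T-W,T]$ satisfies*
$$\beta_P(t)\le\frac{t^2}{2\bigl((t+1)^2+cM\bigr)}+\frac{t^2}N .$$
*There are arbitrarily large square tori with an equal-sized partition such that, for all $t\in[T-W,T]$,*
$$\beta_P(t)\ge\frac{t^2}{2\bigl((t+1)^2+C(1+M)\bigr)} .$$

*Proof.* Use Theorem 2.1 with $n=\bigl\lceil N/\bigl(2((t+1)^2+cM)\bigr)\bigr\rceil$. This is at most $0.6N/T^2$, because $t\ge T-T^{1/3}\ge0.99T$ and $N\ge625T^2$. The second bound follows from Theorem 2.2, since $n$ blocks contaminate at most $nk_P(t)$ regions. ∎

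We can also ask one partition to serve all block sizes.

**Corollary 2.2.**

1. *Every partition $P$ of the plane satisfies $\limsup_{t\to\infty}\bigl(k_P(t)-(t+1)^2\bigr)/t>0$.*
2. *Let $K(\gamma)$ be the infimum of those $K$ for which some partition of the plane has $k_P(t)\le(t+1)^2+\gamma t+K$ for all $t>0$. Then $K(\gamma)=\Theta(\gamma^{-1/2})$ as $\gamma\downarrow0$.*

*Proof.* Suppose that item 1 fails. Then $k_P$ is finite everywhere. Let $\delta_l$ be the defect of $P_l$. Item 1 of Lemma 2.4 and Observation 2.2 give, for every $T\ge1000$,
$$(T-433)\limsup_{l\to\infty}\delta_l\le k_P(T)-(T+1)^2+433 .$$
Letting $T\to\infty$ shows that $\delta_l\to0$.

Now fix a large $T$, and put $L=\lfloor T/2\rfloor$ and $t_0=T-L-1$. Lemma 2.3 applies to $P_l$ for all large $l$. Apply item 2 of Lemma 2.4 and Observation 2.2, and let $l\to\infty$ along a sequence on which $t$ is constant. We obtain $k_P(t)\ge(t+1)^2+L/20-8$ for some $t\in[T/2-1,T]$. As $T$ can be arbitrarily large, this is a contradiction.

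For the upper bound in item 2, take $q=\lceil2\gamma^{-1/2}\rceil$ in Theorem 2.2. For the lower bound, take $T=(c/(2\gamma))^{3/2}$ and $W=T^{1/3}$ in Theorem 2.1. For small $\gamma$ this gives $K\ge cT^{1/3}-\gamma T=\frac c2T^{1/3}$. ∎

### 2.4 Further Improvement for a Known Block Size

When $W=0$, the optimum can be found to within one region. We use a staggered brick wall, a classical device that also appears in work on secluded partitions, and fit the height of its rows to the block.

**Theorem 2.3.** *Let $t\ge1$, and let $j$ be an integer nearest to $t$. Over partitions $P$ of the plane,*
$$\bigl\lceil(t+1)^2\bigr\rceil\le\min_Pk_P(t)\le\Bigl\lceil(t+1)^2+\frac{(t-j)^2}{j}\Bigr\rceil .$$

*Proof.* The lower bound is Observation 2.1. For the upper bound, use half-open bricks of height $t/j$ and width $w=j/t$, and shift row $r$ horizontally by $rw/(j+1)$.

A block lies within $j+1$ consecutive rows. In each row, the number of bricks met is at most one more than the number of vertical joints in the horizontal range of the block. The joints of $j+1$ consecutive rows occur at the multiples of $w/(j+1)$, once each. Hence
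$$k_P(t)\le j+1+\lceil t(j+1)/w\rceil=\bigl\lceil t^2+t^2/j+j+1\bigr\rceil,$$
which is the stated bound. ∎

## 3. Conclusion and Discussion

### 3.1 Conclusion

#### 3.1.1 Robustness of a Fixed Partition

If the block size is known, almost all of the benefit of shifting is available without it. Table I is computed from Theorem 2.3. In each row the brick wall meets the lower bound, so it is optimal.

*Table I. Contaminated regions per block.*

| $t$ | Fixed grid, worst case | Shifted grid, average | Brick wall, worst case |
|---|---|---|---|
| 1.1 | 9 | 4.41 | 5 |
| 1.5 | 9 | 6.25 | 7 |
| 2.1 | 16 | 9.61 | 10 |
| 10.1 | 144 | 123.21 | 124 |

#### 3.1.2 A Tradeoff on Region Shape

A defect $\delta$ costs about $\delta T$ extra regions per block. Reducing it creates rows or columns of length about $\delta^{-1/2}$, which cost about $\min(W,\delta^{-1/2})$. For $W\ge T^{1/3}$ the two costs balance at $\delta\approx T^{-2/3}$. This corresponds to a notch of side about $T^{-1/3}$.

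### 3.2 Discussion

#### 3.2.1 What if the regions must consist of pixels?

Let pixels have side $1/m_r$, and put $t=(m_n-1)/m_r$. Every open block of side $t$ lies in an $m_n\times m_n$ pixel block. Moreover, $(t+1)^2=(m_n+m_r-1)^2/m_r^2$ is exactly the shifting count of Chen and Tokuda.

If $m_r$ is even and $T$ is a multiple of $1/m_r$, all six sizes in our proof have this form. The blocks are far enough apart to stay disjoint when enlarged to pixel blocks. Item 1 of Theorem 2.1 therefore holds in the pixel model under these conditions. The constructions, however, require suitable resolutions and nation sizes. We do not claim a matching upper bound for every $m_r$.

#### 3.2.2 Is every contaminated region lost?

Like the two theorems of Chen and Tokuda, our results count contaminated regions. The constructions thus give guarantees for any regional decision rule that reads only its own region and is correct on clean data. The lower bound limits guarantees obtained by this count. A particular rule with a large margin may tolerate more noise, since a contaminated region may still vote correctly.

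#### 3.2.3 What remains open?

We have not optimized $c$ and $M_0$, and Theorem 2.1 should be read as an asymptotic statement. We do not know whether $E(T,T/2)/T^{1/3}$ converges, whether the upper bound of Theorem 2.3 is always exact, or which exponent replaces $1/3$ in higher dimensions.

## 4. Example: A Grid and a Brick Wall

Take a torus of $72\times72$ pixels, divided into $144$ regions of $36$ pixels each, and noise blocks of $10\times10$ pixels. This is the case $t=1.5$ of Table I.

With the $6\times6$ grid, a block centred on a region contaminates nine regions. Eight suitably placed blocks contaminate $72$ regions, which is half of the nation.

Now use bricks $9$ pixels high and $4$ pixels wide, with alternate rows shifted by $2$ pixels. A block meets two rows, and its nine interior vertical pixel lines contain at most five joints of these rows. So it contaminates at most seven regions, and any ten blocks contaminate at most $70$.

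The number of blocks that always leave a clean majority has risen from seven to at least ten. The shifting bound guarantees eleven, using a grid chosen after the noise is known.
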